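# Certifying the Absence of a Pure Nash Equilibrium in Games with Random Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many noisy payoff queries are needed to certify that a two-player zero-sum game has no pure Nash Equilibrium, a question left open by Zhou, Li and Zhu (2017). To each such game and confidence level we attach an explicit quantity $\Phi$, computed from the sorted entries of the rows and columns. Up to universal constants, $\Phi$ is the minimax sample complexity over the games whose sorted rows and columns are at least as favourable. One algorithm, with no knowledge of the game, attains $\Phi$ up to a logarithmic factor and an iterated-logarithm term. For square games the logarithmic factor is unavoidable.

## 1. Introduction

We consider an $m\times n$ zero-sum game whose payoffs can be observed only through noisy queries. With probability at least $1-\delta$, a learner must return the pure Nash Equilibrium (NE) or report that none exists.

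Zhou et al. (2017) modelled this task as a bandit problem. Their main result, Theorem 4, bounds the cost of their algorithm LUCB-G in both cases. Call a row or a column a *line*. When there is no NE, their bound is
$$O\Big(\sum_{\ell}H_\ell\log\frac{H_\ell}{\delta}\Big),\tag{1}$$
where $H_\ell$ is the complexity of identifying the extreme entry of line $\ell$. They gave no lower bound for this case and left its complexity open. The other case has since been solved up to logarithmic factors (Maiti et al., 2024).

Identifying every extreme entry is more than the task requires. A game has no NE exactly when, for some threshold $\theta$, every row has an entry below $\theta$ and every column has an entry above it. We call these entries *witnesses*. A rare, strong witness is expensive to find and cheap to verify, while a common, weak one is the opposite. Let $a_{\ell,k}(\theta)$ be the distance from $\theta$ to the $k$-th strongest witness of line $\ell$. We show that the best trade-off is
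$$\Phi=\inf_{\theta}\ \sum_{\ell}\ \min_{k}\ \frac{|\ell|/k+\log(1/\delta)}{a_{\ell,k}(\theta)^2}.$$

**Contributions:** Our main result, Theorem 6, states that $\Phi$ is the local minimax sample complexity, up to universal constants, for every game without an NE and every $\delta\le 0.1$.

Section 3 proves the lower bounds. A direct divergence computation would lose a logarithmic factor, which we avoid through an inequality for adaptive search (Lemma 2). We also identify the order $G$ of the optimal coefficient of $\log(1/\delta)$ on each individual game.

Section 4 gives the algorithms. The first needs no knowledge of the game and nearly attains $\Phi$. It also replaces (1) by
$$O\Big(G\log\frac1\delta+\sum_\ell H_\ell\log\log (e^eH_\ell)\Big),\qquad G\le 2\sum_\ell H_\ell .$$
The second is a tuned version that attains $\Phi$.

Section 5 derives consequences. For example, games whose pure minimax and maximin values differ by at least $g$ have minimax complexity $\Theta\big((mn+(m+n)\log(1/\delta))/g^2\big)$.

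**Related work:** When an NE is known to exist, Maiti et al. (2024) find it with probability $1-\delta$ in $O(H_1\log(mn\log H_1/\delta)\log(mn))$ queries. Here $H_1$ sums the inverse squared gaps in its row and column. General pure-exploration methods are optimal as $\delta\to0$ on a fixed instance (Garivier & Kaufmann, 2016; Degenne et al., 2019), a limit in which the cost of finding witnesses disappears.

With a *known* threshold, testing a single line has been studied by Kaufmann et al. (2018), Katz-Samuels & Jamieson (2020) and Li & Cheung (2026). Nameki et al. (2026) treat trees asymptotically. The closest finite-confidence result is that of Saad et al. (2026) for Condorcet winners. They establish a similar trade-off between search and verification, up to logarithmic factors, and we follow them in measuring optimality over a local class. In our problem the threshold is unknown and couples the rows to the columns.

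Without noise, $O(n)$ queries settle an $n\times n$ game with distinct entries (Bienstock et al., 1991), whereas ties force quadratically many (Llewellyn et al., 1988). Our hard games are noisy relatives of games with ties.

## 2. Preliminaries

### 2.1. Basic settings

Let $m,n\ge2$. Pulling an arm $s\in[m]\times[n]$ returns an independent 1-sub-Gaussian reward with mean $\mu_s\in(0,1)$. The matrix of means is $\mathbb M$. As in Zhou et al. (2017), the means are distinct unless we explicitly allow ties. A game is *Gaussian* if its rewards are $\mathcal N(\mu_s,1)$.

An NE is an arm whose mean is the smallest in its row and the largest in its column. Put
$$\underline v=\max_i\min_j\mu_{ij},\qquad \bar v=\min_j\max_i\mu_{ij}.$$
Then $\underline v\le\bar v$, with equality exactly when an NE exists.

An algorithm is *$\delta$-PAC* if on every game it stops almost surely and gives the correct answer, an arm or *none*, with probability at least $1-\delta$. Its number of pulls is $\tau$. Our lower bounds use Gaussian games only and require correctness only on them.

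### 2.2. Basic assumptions and notations

Throughout, $\delta\le0.1$, $L=\log(1/\delta)$ and $\operatorname{llog}x=\log\log(e^ex)$. All implied constants are universal.

A line $\ell$ has $|\ell|$ arms. Let $\mu_{\ell,k}$ be its $k$-th smallest mean if it is a row, and its $k$-th largest if it is a column. Thus $H_\ell=\sum_{k\ge2}(\mu_{\ell,k}-\mu_{\ell,1})^{-2}$. The *margins* of the line are
$$a_{\ell,k}(\theta)=\begin{cases}(\theta-\mu_{\ell,k})_+&\text{for a row,}\\ (\mu_{\ell,k}-\theta)_+&\text{for a column.}\end{cases}$$
For a game without an NE, and with $1/0=\infty$, define
$$\phi_\ell(\theta)=\min_{1\le k\le|\ell|/2}\frac{|\ell|/k+L}{a_{\ell,k}(\theta)^2},\qquad \Phi(\mathbb M)=\inf_{\underline v<\theta<\bar v}\sum_\ell\phi_\ell(\theta).$$
Let $g_\ell=\bar v-\mu_{\ell,1}$ for a row and $g_\ell=\mu_{\ell,1}-\underline v$ for a column. Set $G=\sum_\ell g_\ell^{-2}$.

An algorithm designed for one matrix knows where the witnesses are. To account for finding them, we use a class that ignores their positions. The *local class* $\mathcal C(\mathbb M)$ consists of the games $\mathbb M'$ such that, for all $k\le|\ell|/2$,
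$$\mu'_{\ell,k}\le\mu_{\ell,k}\ \text{ for every row},\qquad \mu'_{\ell,k}\ge\mu_{\ell,k}\ \text{ for every column}.$$
It contains $\mathbb M$. Each member has no NE and satisfies $\Phi(\mathbb M')\le\Phi(\mathbb M)$.

We use three known results. Below, $d$ is the binary relative entropy and $N_s$ counts the pulls of arm $s$. Transcripts include internal randomness.

**Fact 1** (Kaufmann et al., 2016). *Run a procedure with boundedly many pulls on Gaussian means $\mu$ and $\mu'$. Every event $\mathcal E$ of its transcript satisfies*
$$d(P(\mathcal E),P'(\mathcal E))\le\tfrac12\sum_s\mathbb E[N_s](\mu_s-\mu'_s)^2.$$
*Moreover, $d(1-\delta,\delta)\ge\log\frac1{2.4\delta}$.*

**Fact 2** (Even-Dar et al., 2006). *Given $K$ arms and $\epsilon\in(0,1]$, Median Elimination makes $O(K/\epsilon^2)$ pulls. With probability at least $31/32$ it returns an arm within $\epsilon$ of the best.* The original proof uses only sub-Gaussian tail bounds.

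**Fact 3** (from Aronow et al., 2026, Theorem 1.2). *There is an algorithm that finds the best of finitely many 1-sub-Gaussian arms with distinct means in $[0,1]$, with probability at least $31/32$. It makes at most $C_0H\operatorname{llog}H$ pulls in expectation, where $H$ is the sum of the inverse squared gaps and $C_0$ is universal.*

## 3. Lower bound

Fix a $\delta$-PAC algorithm. Our constructions contain ties, so we begin with a standard continuity argument.

**Lemma 1.** *On Gaussian games with ties allowed:*

*(a) If $\underline v=\bar v$, the algorithm returns* none *with probability at most $\delta$.*

*(b) If $\underline v<\bar v$, it returns an arm with probability at most $\delta$.*

*(c) $\mathbb E\tau$ is lower semicontinuous in the means.*

*Proof.* The probability of an event determined by the first $T$ pulls is continuous in the means. A game in (a) is a limit of games with distinct means and an NE: slightly raise the rest of the equilibrium's row, lower the rest of its column, and perturb. A game in (b) is a limit of games with distinct means and no NE. Pass to the limit with $T$ fixed, then let $T\to\infty$. Part (c) follows from $\mathbb E\tau=\sum_{T\ge0}P(\tau>T)$. □

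**Theorem 1.** *On every Gaussian game without an NE, $\mathbb E\tau\ge G\log\frac1{2.4\delta}$.*

*Proof.* In one row $\ell$, raise every mean below $\bar v$ to $\bar v$. No mean moves by more than $g_\ell$. The row now has minimum $\bar v$, and the column attaining $\bar v$ still has maximum $\bar v$, so Lemma 1(a) applies.

Apply Fact 1 to the event that *none* is returned within $T$ pulls, and let $T\to\infty$. This gives
$$\sum_{s\in\ell}\mathbb EN_s\ge 2g_\ell^{-2}\log\tfrac1{2.4\delta}.$$
Columns are symmetric. Summing over all lines counts each pull twice. □

We turn to the cost of search. Suppose that arm means are drawn independently from a law $\nu$. Bounding the divergence from the all-zero model involves $\int u^2d\nu$, to which every scale of $u$ contributes. The next lemma replaces this integral by $\sup_y y^2\nu([y,1])$. Its proof combines the classical truncated second-moment method with Doob's inequality.

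**Lemma 2.** *Let $\nu_1,\dots,\nu_R$ be probability laws on $[0,1]$ with*
$$\sum_{r}\nu_r([y,1])\le\min\{1/2,\ \sigma^2/y^2\}\qquad(0<y\le1).\tag{2}$$
*Consider an adaptive procedure making at most $N$ pulls of finitely many unit-variance Gaussian arms. Let $P_0$ be the law of its transcript when all means are zero, and $P_r$ the law when they are independent draws from $\nu_r$. Then*
$$\sum_{r=1}^R\mathrm{TV}(P_0,P_r)^2\le1500\,\sigma^2N .$$

*Proof.* Write $\bar u_r=\int u\,d\nu_r$. From (2), integrating the tails for the last two bounds,
$$\nu_r(\{0\})\ge\tfrac12,\qquad\sum_r\bar u_r\le2\sigma,\qquad\sum_r\int u^4d\nu_r\le2\sigma^2 .$$

All expectations below are under $P_0$. Let $S_s(t)$ be the sum of the first $t$ rewards of arm $s$, and let $S_s^*=\max_{t\le N_s}|S_s(t)|$. The running sum of each arm is a martingale in the procedure's time. Doob's inequality therefore gives
$$\sum_s\mathbb E(S_s^*)^2\le4\sum_s\mathbb EN_s\le4N.\tag{3}$$

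Put $W_{s,u}(t)=\exp(uS_s(t)-u^2t/2)$ and $\kappa_{s,u}=\inf\{t:uS_s(t)\ge1\}$. The likelihood ratio of $P_r$ to $P_0$ is $\Lambda_r=\prod_s\int W_{s,u}(N_s)\,d\nu_r(u)$. Define
$$A_{r,s}=\int W_{s,u}(N_s\wedge\kappa_{s,u})\,d\nu_r,\qquad K_{r,s}=\int W_{s,u}(\kappa_{s,u})\mathbb 1[\kappa_{s,u}\le N_s]\,d\nu_r,$$
and $\bar\Lambda_r=\prod_sA_{r,s}$.

We have $K_{r,s}\le A_{r,s}$, and the atom at zero gives $A_{r,s}\ge1/2$. Also $\Lambda_r\ge\bar\Lambda_r\prod_s(1-K_{r,s}/A_{r,s})$. Hence
$$\mathrm{TV}(P_0,P_r)=\mathbb E(1-\Lambda_r)_+\le\alpha_r+\gamma_r,$$
where $\alpha_r=\mathbb E(1-\bar\Lambda_r)_+$ and $\gamma_r=\min\{1,2\sum_s\mathbb EK_{r,s}\}$.

*Bounding $\alpha_r$.* A pull of arm $s$ with reward $Y$ multiplies the running value of $\bar\Lambda_r$ by
$$1+A_{r,s}^{-1}\int W_{s,u}\,(e^{uY-u^2/2}-1)\,d\nu_r(u).$$
Here $A_{r,s}$ and $W_{s,u}$ take their current values, and the integral is over those $u$ for which $\kappa_{s,u}$ has not been reached. For them $W_{s,u}\le e$. The factor thus has conditional mean 1 and conditional variance at most
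$$4e^2\iint(e^{uu'}-1)\,d\nu_r(u)\,d\nu_r(u')\le60\,\bar u_r^2 .$$
So $\mathbb E\bar\Lambda_r=1$ and $\mathbb E\bar\Lambda_r^2\le\exp(60N\bar u_r^2)$. It follows that
$$\alpha_r^2\le\min\{1,e^{60N\bar u_r^2}-1\}\le120N\bar u_r^2,\qquad\sum_r\alpha_r^2\le480\,\sigma^2N.$$

*Bounding $\gamma_r$.* If $Y$ is the reward of arm $s$ at its pull number $\kappa_{s,u}$, then $W_{s,u}(\kappa_{s,u})\le e^{1+uY}\le e^2+e(uY)^4e^{uY}$. Writing $Y_{s,t}$ for the rewards of arm $s$, we obtain
$$W_{s,u}(\kappa_{s,u})\mathbb 1[\kappa_{s,u}\le N_s]\le e^2\,\mathbb 1[uS_s^*\ge1]+e\,u^4\sum_{t\le N_s}Y_{s,t}^4e^{uY_{s,t}}.$$
For standard normal $Y$ and $u\in[0,1]$, we have $\mathbb E[Y^4e^{uY}]=e^{u^2/2}(3+6u^2+u^4)\le17$. With (2) and (3), this yields
$$\sum_{r,s}\mathbb EK_{r,s}\le(4e^2+34e)\sigma^2N\le122\,\sigma^2N.$$

Finally, sum $\mathrm{TV}(P_0,P_r)^2\le2\alpha_r^2+2\gamma_r$ over $r$. The total is at most $(960+488)\sigma^2N$. □

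We now place one search problem in each line. Assign arm $(i,j)$ to row $i$ if $i+j$ is even, and to column $j$ otherwise. The arms assigned to $\ell$ form its *zone* $Z_\ell$. The zones are disjoint, and
$$|\ell|/3\le\lfloor|\ell|/2\rfloor\le|Z_\ell|\le\lceil|\ell|/2\rceil .$$
Take $\theta\in(0,1)$, *bases* $b_\ell\ge0$ and *excesses* $u_s\ge0$. The associated *checkerboard game* is the Gaussian game in which $s\in Z_\ell$ has mean $\theta-b_\ell-u_s$ if $\ell$ is a row, and $\theta+b_\ell+u_s$ if $\ell$ is a column.

Call a law $\Pi$ of $(u_s)_{s\in Z_\ell}$ *$N$-hidden* if, for every procedure making at most $N$ pulls of arms $\mathcal N(u_s,1)$, the transcript laws under $u\sim\Pi$ and $u=0$ are within total variation $1/10$.

**Lemma 3.** *Draw the excess vectors of the zones independently from laws $\Pi_\ell$. Suppose that all means lie in $(0,1)$ and that every zone always has an arm with $b_\ell+u_s>0$. If each $\Pi_\ell$ is $N_\ell$-hidden and $N_\ell b_\ell^2\le L/10$, then, on average over the game,*
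$$\mathbb E\tau\ge\frac1{10}\min\Big\{\sum_{\text{rows}}N_\ell,\ \sum_{\text{columns}}N_\ell\Big\}.$$

*Proof.* Assume that $\mathbb E\tau<\infty$. Let $p_\ell$ be the probability of making more than $N_\ell$ pulls in $Z_\ell$. It suffices to show that $p_\ell\ge1/10$ for all rows or for all columns.

Suppose instead that a row $\ell$ and a column $\ell'$ both violate this. Let $\mathcal E$ be the event that *none* is returned within $T$ pulls, of which at most $N_\ell$ are in $Z_\ell$ and at most $N_{\ell'}$ are in $Z_{\ell'}$. Cut the run off before it exceeds any of these limits. Every game drawn has $\underline v<\theta<\bar v$. Lemma 1(b) therefore gives $P(\mathcal E)\ge0.7$ for large $T$.

Set the excesses to zero in $Z_\ell$, and then in $Z_{\ell'}$. A procedure with access to one zone can simulate all the others, so each change moves the probability of $\mathcal E$ by at most $1/10$. This probability is now at least $1/2$.

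Next set $b_\ell=b_{\ell'}=0$. All means in row $\ell$ are now at least $\theta$, and all means in column $\ell'$ are at most $\theta$. By Lemma 1(a), $\mathcal E$ has probability at most $\delta$.

Apply Fact 1 to this last change and average over the other zones, using the joint convexity of $d$. We get
$$d(1/2,\delta)\le\tfrac12(N_\ell b_\ell^2+N_{\ell'}b_{\ell'}^2)\le L/10.$$
But $d(1/2,\delta)\ge\frac12\log\frac1{4\delta}>L/10$ for $\delta\le0.1$, a contradiction. □

**Theorem 2.** *For every $\mathbb M$ without an NE, some Gaussian game in $\mathcal C(\mathbb M)$ has $\mathbb E\tau=\Omega(\Phi(\mathbb M))$.*

*Proof.* The sum of $\phi_\ell(\theta)$ over rows is finite and continuous on $(\underline v,\bar v]$, and it diverges at $\underline v$. The sum over columns is finite and continuous on $[\underline v,\bar v)$, and it diverges at $\bar v$. Fix a $\theta$ at which they agree. Both are then at least $\Phi(\mathbb M)/2$.

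Fix a line, and abbreviate $z=|Z_\ell|$, $a_k=a_{\ell,k}(\theta)$ and $\phi=\phi_\ell(\theta)$. For $s\in Z_\ell$, draw independent uniform variables $U_s\in(0,1]$. Put
$$k_s=\lceil zU_s/10\rceil,\qquad b_\ell=\min\Big\{a_1,\ \sqrt{60/\phi}+\sqrt{L/\phi}\Big\},\qquad u_s=(a_{k_s}-b_\ell)_+ .$$
Since $k_s\le|\ell|/2$ and $|\ell|/k_s\le30/U_s$, the definition of $\phi$ gives
$$a_{k_s}\le\sqrt{30/(U_s\phi)}+\sqrt{L/\phi}.$$
Thus $u_s=0$ when $U_s\ge1/2$, and always $u_s^2\le30/(U_s\phi)$. The law of $u_s$ satisfies (2) with $R=1$ and $\sigma^2=30/\phi$. Also $b_\ell^2\le55L/\phi$.

Let $D$ be the event that, for every $k\le|\ell|/2$, at least $k$ arms have $k_s\le k$. This is automatic when $10k\ge z$. Otherwise the number of such arms is binomial with mean $10k$. By the Chernoff bound,
$$P(D^c)\le\sum_{k\ge1}e^{-4k}<1/50.$$

Let $\Pi_\ell$ be the law of the excesses given $D$, and let $N_\ell=10^{-7}\phi$. Conditioning moves the law by at most $1/50$ in total variation. Since $\sqrt{1500\cdot30\cdot10^{-7}}+1/50<1/10$, Lemma 2 shows that $\Pi_\ell$ is $N_\ell$-hidden. Moreover $N_\ell b_\ell^2\le L/10$.

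We have $a_{k_s}\le b_\ell+u_s\le a_1$, so all means lie in $(0,1)$. On $D$, some arm has $b_\ell+u_s=a_1>0$. Lemma 3 now gives an average cost of $\Omega(\Phi(\mathbb M))$.

On $D$, for every $k\le|\ell|/2$, the zone of a row contains $k$ means that are at most $\theta-a_k\le\mu_{\ell,k}$. Columns are symmetric. By slightly lowering the means in row zones and raising those in column zones, we can make all means distinct while preserving these inequalities. Each game drawn is therefore a limit of members of $\mathcal C(\mathbb M)$, and Lemma 1(c) completes the proof. □

The same two lemmas show that no single algorithm attains $O(\Phi)$ on all games, even when $\Phi=O(mn)$.

**Theorem 3.** *Let $n_0=\min\{m,n\}\ge400L$. There is a Gaussian game without an NE for which*
$$\Phi\le10mn\qquad\text{and}\qquad\mathbb E\tau=\Omega\big(mn\log(n_0/L)\big).$$

*Proof.* Take $\theta=1/2$, all bases zero, and $R=\lfloor\log_4(n_0/(100L))\rfloor\ge1$. For a line $\ell$, let $\nu_r$ put mass $10\cdot4^r/|Z_\ell|$ at $2^{-r-1}$ and the rest at zero. Summing geometric series verifies (2) for $\nu_1,\dots,\nu_R$ with $\sigma^2=10/|\ell|$.

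Each line independently chooses a uniform $r\in[R]$ and draws its excesses independently from $\nu_r$. Let $\Pi_\ell$ be the resulting law, conditioned on at least $4^r$ excesses being positive. By the Chernoff bound, this event has probability above $49/50$.

By Lemma 2 and Cauchy–Schwarz, the total variation after $N$ pulls is at most $\sqrt{1500\sigma^2N/R}+1/50$. Hence $\Pi_\ell$ is $N_\ell$-hidden for $N_\ell=10^{-7}|\ell|R$. Lemma 3 gives an average cost of $\Omega(mnR)$.

Every game drawn has $\phi_\ell(1/2)\le4^{r+1}(|\ell|/4^r+L)\le5|\ell|$, so $\Phi\le10mn$. Removing ties as in the previous proof preserves this bound. □

## 4. Algorithms

We give an algorithm that needs no knowledge of the game, followed by a version tuned to a local class.

### 4.1. Witness Race

#### 4.1.1. Algorithm

Each column maintains a lower bound $\beta_\ell$ on its largest mean, and each row maintains an upper bound $\beta_\ell$ on its smallest. The algorithm works on the row and the column whose bounds are least favourable, so it never has to choose a threshold.

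This pairing and its analysis follow LUCB (Kalyanakrishnan et al., 2012) and its maximin variant (Garivier et al., 2016). Random subsets of geometric sizes are used by Katz-Samuels & Jamieson (2020) and Zhao et al. (2023). The separation of search from verification follows Karnin (2016).

Each line has weights $\pi(q)\ge0$ for integers $q\ge4$, and $\omega(t)>0$ for integers $t\ge0$. Each family sums to at most 1. We state the routine for a column. A row runs it on the rewards $1-Y$ and reports one minus the resulting bound. Every step uses fresh samples.

**Algorithm 1 (line routine).** Start with $\beta_\ell=-\infty$. In phase $t=0,1,\dots$, set $B=2^t$ and do the following.

1. For each $q$ with $\pi(q)B\ge2^q$, put $\epsilon_q=\sqrt{2^q/(\pi(q)B)}$. Draw $2^q$ arms of the line uniformly with replacement, and run Median Elimination on them with accuracy $\epsilon_q$. Pull its output $\lceil\pi(q)B\rceil$ times. This nominee's *score* is its empirical mean minus the penalty $\epsilon_q$.
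2. Run the algorithm of Fact 3 on the line for at most $B$ pulls. Nominate its output, or any arm if it has not stopped. Pull this nominee $B$ times. Its score is its empirical mean minus the penalty $4/\sqrt B$.
3. Pull the nominee with the highest score $B$ times, obtaining an empirical mean $\hat\mu$. Set
$$\beta_\ell\leftarrow\max\{\beta_\ell,\hat\mu-\rho_t\},\qquad\rho_t=\sqrt{\frac2B\log\frac4{\delta\,\omega(t)}}.$$

By Fact 2, phase $t$ makes $O(2^t)$ pulls.

The *default weights* are as follows. Let $q_0=\lceil\log_2(8L)\rceil$ and $q_1=\max\{q_0,\lceil\log_2(4|\ell|)\rceil\}$. Take $\pi$ to be the equal mixture of the point mass at $q_0$, the point mass at $q_1$, and the uniform law on $\{q_0,\dots,q_1\}$. Take $\omega(t)=1/((t+1)(t+2))$.

To handle games that have an NE, we run any $(\delta/2)$-PAC algorithm $\mathcal B$ alongside. One choice is to sample all arms in turn until their time-uniform confidence intervals are disjoint.

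**Algorithm 2 (Witness Race).** Repeat the following round.

1. Select the row with the largest bound and the column with the smallest bound.
2. If the row's bound is below the column's, return *none*.
3. Advance their two routines and $\mathcal B$ by one pull each. If $\mathcal B$ stops, return its answer.

#### 4.1.2. δ-PAC

**Theorem 4.** *For any weights, Witness Race is $\delta$-PAC and makes at most three times as many pulls as $\mathcal B$.*

*Proof.* Termination and the pull count are immediate. In phase $t$, a line produces an invalid bound with probability at most $e^{-B\rho_t^2/2}=\delta\omega(t)/4$. Its bound is therefore always valid, except with probability $\delta/4$.

If an NE exists, step 2 can return *none* only when its row or its column has an invalid bound. This has probability at most $\delta/2$. The only other source of error is $\mathcal B$. □

In particular, whatever sample complexity $\mathcal B$ has on games with an NE is retained up to a factor of three.

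#### 4.1.3. Sample complexity

A row has *passed* $\theta$ once $\beta_\ell<\theta$, and a column once $\beta_\ell>\theta$. Give each routine its own supply of samples. Let $T_\ell(\theta)$ be the number of pulls it needs to pass $\theta$ when run alone.

**Lemma 4.** *For every $\theta$, we have $\tau\le3\sum_\ell T_\ell(\theta)$.*

*Proof.* In a round that reaches step 3, the selected row's bound is at least the selected column's. One of the two has therefore not passed $\theta$, and it receives a pull. The bounds are monotone, so there are at most $\sum_\ell T_\ell(\theta)$ such rounds. □

**Lemma 5.** *Let $\theta\in(0,1)$ and $a_{\ell,k}(\theta)\ge a>0$. Suppose that $\rho_t\le a/4$ for all $t\ge t_0$, and that one of the following holds:*

*(a) $2^{t_0}\ge64\cdot2^q/(\pi(q)a^2)$ for some $q\ge4$ with $2^q\ge4|\ell|/k$.*

*(b) $2^{t_0}\ge32C_0H_\ell\operatorname{llog}H_\ell+1024/a^2$.*

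*Then $\mathbb ET_\ell(\theta)=O(2^{t_0})$.*

*Proof.* Consider a column and a phase $t\ge t_0$. We first show that, except with probability $2/32$, some nominee has mean at least $\theta+7a/8$ and penalty at most $a/8$.

Under (a), we have $\epsilon_q\le a/8$. The sample misses the top $k$ arms with probability at most $e^{-4}<1/32$, and Median Elimination fails with probability at most $1/32$.

Under (b), we have $4/\sqrt B\le a/8$. By Markov's inequality, the run in step 2 is unfinished with probability at most $1/32$. It returns a wrong arm with probability at most $1/32$.

Next, all nominees' empirical means are within their penalties of the truth, except with probability
$$2e^{-8}+\sum_{q\ge4}2e^{-2^{q-1}}<1/32.$$
In that case no score exceeds the corresponding true mean, and the good nominee scores at least $\theta+5a/8$. The arm selected in step 3 thus has mean at least $\theta+5a/8$. Except with further probability $\delta/4<1/32$, the new bound is at least $\theta+5a/8-2\rho_t>\theta$.

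Each phase from $t_0$ onwards therefore succeeds with probability at least $7/8$, independently of the others. The expected cost is $O\big(2^{t_0}\sum_{j\ge0}(2/8)^j\big)$. □

Put $\lambda_{\ell,k}=1$ if $k=1$ or $k\ge|\ell|/(2L)$, and $\lambda_{\ell,k}=\log(2+|\ell|/L)$ otherwise.

**Theorem 5.** *On every game without an NE, Witness Race with the default weights satisfies*
$$\mathbb E\tau=O\Bigg(\inf_{\underline v<\theta<\bar v}\sum_\ell\ \min_{k:\,a_{\ell,k}(\theta)>0}\frac{\lambda_{\ell,k}|\ell|/k+L+\operatorname{llog}(1/a_{\ell,k}(\theta))}{a_{\ell,k}(\theta)^2}\Bigg).\tag{4}$$
*In particular,*
$$\mathbb E\tau=O\Big(\Phi\cdot\Big[\log\Big(2+\frac{\max\{m,n\}}L\Big)+\frac{\operatorname{llog}\Phi}{L}\Big]\Big).\tag{5}$$
*It also satisfies*
$$\mathbb E\tau=O\Big(GL+\sum_\ell H_\ell\operatorname{llog}H_\ell\Big),\qquad\text{where }G\le2\sum_\ell H_\ell.\tag{6}$$

*Proof.* With the default $\omega$, we have $\rho_t\le a/4$ whenever $2^t\ge Ca^{-2}(L+\operatorname{llog}(1/a))$, for a universal constant $C$.

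For (4), apply Lemma 5(a) with $q=q_1$ if $k=1$, with $q=q_0$ if $k\ge|\ell|/(2L)$, and with $q=\lceil\log_2(4|\ell|/k)\rceil\in[q_0,q_1]$ otherwise. Since $q_1-q_0+1=O(\log(2+|\ell|/L))$, each case gives
$$2^q/\pi(q)=O(\lambda_{\ell,k}|\ell|/k+L).$$
Lemma 4 then proves (4).

For (5), choose $\theta$ with $\sum_\ell\phi_\ell(\theta)\le2\Phi$. In each line, take the $k$ attaining $\phi_\ell(\theta)$. Its margin $a$ satisfies $a^{-2}\le\phi_\ell(\theta)/L\le\Phi$. Substitute this into (4).

For (6), take $\theta=(\underline v+\bar v)/2$, so that $a_{\ell,1}(\theta)\ge g_\ell/2$. Lemmas 4 and 5(b) give
$$\mathbb E\tau=O\Big(GL+\sum_\ell g_\ell^{-2}\operatorname{llog}(g_\ell^{-2})+\sum_\ell H_\ell\operatorname{llog}H_\ell\Big).$$
Let $\ell^*$ be the column attaining $\bar v$, and let $s$ be its intersection with a row $\ell$. Then $\mu_{\ell,1}\le\mu_s\le\bar v$. If $\mu_s>\mu_{\ell,1}$, the term of $s$ in $H_\ell$ is at least $g_\ell^{-2}$. Otherwise its term in $H_{\ell^*}$ equals $g_\ell^{-2}$. Different rows use different terms, and columns are symmetric.

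Each $g_\ell^{-2}$ is thus bounded by a term of some $H_{\ell'}$, with no term used more than twice. This gives $G\le2\sum_\ell H_\ell$. It also bounds the middle sum above by twice the last. □

Bound (6) is never worse than (1), up to a constant. By Theorem 1, its coefficient of $\log(1/\delta)$ has the optimal order on every Gaussian game without an NE. For $m=n$, Theorem 3 shows that the logarithmic factor in (5) cannot be reduced.

### 4.2. A tuned algorithm

Suppose that each line is given a pair $(k_\ell,a_\ell)$, with $k_\ell\le|\ell|/2$ and $a_\ell\in(0,1]$. Put
$$\psi_\ell=\frac{|\ell|/k_\ell+L}{a_\ell^2},\qquad t_\ell=\lceil\log_2(512\psi_\ell)\rceil .$$
Let $\omega(t)=2^{-|t-t_\ell|}/3$, and let $\pi$ be the point mass at $q=\max\{4,\lceil\log_2(4|\ell|/k_\ell)\rceil\}$. By Theorem 4, the algorithm remains $\delta$-PAC on all games.

**Lemma 6.** *If some $\theta$ satisfies $a_{\ell,k_\ell}(\theta)\ge a_\ell$ for every line, the tuned algorithm has $\mathbb E\tau=O(\sum_\ell\psi_\ell)$.*

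*Proof.* Since $2^q\le8|\ell|/k_\ell$, condition (a) of Lemma 5 holds with $t_0=t_\ell$. For $j\ge0$,
$$\rho_{t_\ell+j}^2\le a_\ell^2\,\frac{L+\log12+j}{256\,L\,2^j}\le\frac{a_\ell^2}{16}.$$
Apply Lemmas 4 and 5. □

We can now state the main result.

**Theorem 6.** *For all $m,n\ge2$, every $\delta\le0.1$ and every game $\mathbb M$ without an NE,*
$$\inf_{\delta\text{-PAC algorithms}}\ \ \sup_{\mathbb M'\in\mathcal C(\mathbb M)}\mathbb E_{\mathbb M'}\tau=\Theta\big(\Phi(\mathbb M)\big).$$
*The constants are universal. The statement holds in both the Gaussian and the sub-Gaussian model.*

*Proof.* Theorem 2 gives the lower bound. For the upper bound, choose $\theta$ with $\sum_\ell\phi_\ell(\theta)\le2\Phi(\mathbb M)$. Let $k_\ell$ attain $\phi_\ell(\theta)$, and put $a_\ell=a_{\ell,k_\ell}(\theta)$. Every member of $\mathcal C(\mathbb M)$ satisfies the hypothesis of Lemma 6, with $\psi_\ell=\phi_\ell(\theta)$. □

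## 5. Examples

**Games with $k$ witnesses per line.** Let $\mathcal G(k,a)$ be the class of games for which some $\theta$ has $a_{\ell,k}(\theta)\ge a$ in every line. In particular, $\mathcal G(1,a)$ consists of the games with $\bar v-\underline v\ge2a$.

**Corollary 1.** *For $1\le k\le\min\{m,n\}/2$ and $0<a\le1/4$, the minimax sample complexity over $\mathcal G(k,a)$ is*
$$\Theta\Big(\frac{mn/k+(m+n)L}{a^2}\Big).$$

*Proof.* Lemma 6 gives the upper bound. For the lower bound, take a checkerboard game $\mathbb M$ around $1/2$ with distinct means. In each zone, put $k$ means at distances in $[a,2a)$ from $1/2$, and the rest at distances below $a/\sqrt{mn}$. Then $\mathcal C(\mathbb M)\subseteq\mathcal G(k,a)$.

For any $\theta\in(\underline v,\bar v)$, all margins are below $4a$. Hence $\sum_\ell\phi_\ell(\theta)\ge(m+n)L/(16a^2)$. If $\theta\le1/2$, every row also has $\phi_\ell(\theta)\ge n/(4ka^2)$. If $\theta\ge1/2$, every column has $\phi_\ell(\theta)\ge m/(4ka^2)$. Now apply Theorem 2. □

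Certifying absence can therefore require order $mn$ pulls even when $\bar v-\underline v$ is a constant. By contrast, an NE with constant gaps can be found with nearly linearly many pulls (Maiti et al., 2024).

**Random games.** Draw the means of an $n\times n$ game independently and uniformly from $(0,1)$. By Hoeffding's inequality, with probability at least $1-2ne^{-n/200}$ every line has $a_{\ell,\lceil n/4\rceil}(1/2)\ge1/5$. On this event, (4) gives $\mathbb E\tau=O(nL)$ without tuning. Since $G\ge2n$, this is optimal for Gaussian rewards by Theorem 1. The expression in (1) is at least $2n(n-1)L$.

## 6. Conclusions and Discussions

We have determined, up to universal constants, the local minimax cost of certifying that a noisy zero-sum game has no pure NE. One algorithm nearly attains it on all local classes at once, and its logarithmic overhead is necessary for square games. These results sharpen the no-equilibrium half of Theorem 4 of Zhou et al. (2017). We claim no improvement of the other half.

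Two questions remain. First, we have not determined the exact price of adaptation for very unbalanced games, nor whether every line must pay the iterated logarithm in (4). Second, $\Phi$ is a worst case over a local class. An individual game can be easier, for example when a few rows and columns contain witnesses for all lines, and a finer theory could exploit this.
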